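\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\Score}{\mathsf{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Risk-Curve Recovery\\ Along Nonconvex Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song (2026) proved that flow approximate leave-one-out (Flow-ALO) recovers the
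population-risk curve of a smooth nonconvex gradient flow, uniformly over
training times and hyperparameters. We give a short, self-contained proof of
both the absolute and the chained form of this theorem. Two elementary lemmas
carry the argument. A barrier lemma keeps the deleted paths near the full path
and also bounds their approximation error, without secant Hessians, Dini
derivatives or propagators. A covariance lemma gives leave-one-out
concentration directly, without martingales or McDiarmid's inequality. No
hypothesis is added, the two deterministic error terms are unchanged, and the
stochastic term is never larger than the original one.
\end{abstract}

\section{Introduction}

How much machinery is needed to assess a gradient flow on the data that trained
it? Leave-one-out (LOO) cross-validation reruns the flow once for each
observation. Flow-ALO replaces each rerun by a linear equation along the
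original path. The main theorem of Song \cite[Theorem~7.6]{song} bounds the
distance between the resulting score and the population risk of the fitted
path. Its proof passes through six auxiliary results, which draw on ODE
comparison theorems and on two forms of the bounded-differences inequality. We
show that about two pages of elementary argument suffice.

\subsection{Contributions}

Theorem~\ref{thm:main} is Song's theorem with a radius that is at most the
original one. We keep Song's division of the error into approximation,
fluctuation and a change of sample size. The simplification comes from two
observations, whose effect is summarized in Table~\ref{tab:compare}.

First, the Flow-ALO path solves the deleted-sample flow equation up to a
quadratic residual. Thus the three differences among the full, deleted and
Flow-ALO paths all obey an energy inequality of the same form.
Lemma~\ref{lem:barrier} integrates this inequality and needs it only near the
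origin, so localization does not require a separate argument.

Second, each summand of the LOO error is already centered in its own held-out
observation. There is then no need to decompose the error again into martingale
differences. Differentiating its moment generating function produces an average
of one-variable covariances, which Cauchy--Schwarz bounds
(Lemma~\ref{lem:cov}). The LOO error is linear in the loss, so this one lemma
treats losses and loss increments alike. It also reduces the dependence on the
stability constants from linear to square root.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{.16\linewidth}p{.50\linewidth}p{.27\linewidth}@{}}
\hline
Error term & Proof in \cite{song} & Proof here\\
\hline
Approximation & Secant-Hessian equation, Dini derivatives, comparison lemma,
stopped flow, propagator bound, Duhamel formula (3.1, 4.2, 4.3)
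& Lemma~\ref{lem:barrier}, used three times\\
Fluctuation & Two oscillation computations, McDiarmid's tail and
exponential-moment bounds, chaining over pairs of net points, two separability
arguments (7.4, 7.5)
& Lemma~\ref{lem:cov} and a union bound, over a net or over a tree\\
Sample size & Taylor's formula (7.1) & The same\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. Numbers in parentheses refer to
\cite{song}.}
\label{tab:compare}
\end{table}

\subsection{Problem formulation}

Let $n\geq2$, let $S=(Z_1,\dots,Z_n)$ be iid with law $P_0$ on a measurable
space $\mathsf Z$, and let $S_{-i}$ be $S$ without $Z_i$. Their empirical laws
are $P_n$ and $P_{-i}$. We write $Pf=\int f\dd P$ and
\[
 \eps=\frac1{n-1}.
\]
The following objects are deterministic: a finite-dimensional real Hilbert
space $\Theta$, a point $\theta_0\in\Theta$, a horizon $T\geq0$, a compact set
$\Lambda$ of Euclidean hyperparameters, and a nonempty set
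$\cH\subset[0,T]\times\Lambda$ that is compact for a metric $\rho$.

Let $\ell^{\rm tr}_{\lambda,z},\ell^{\rm ev}_{\lambda,z}:\Theta\to\R$ be
training and evaluation losses. For a finitely supported law $P$, put
$F_{P,\lambda}=P\ell^{\rm tr}_{\lambda,Z}$ and let $\theta^{P,\lambda}$ solve
$\dot\theta=-\nabla F_{P,\lambda}(\theta)$ from $\theta_0$. The full path is
$\theta^\lambda=\theta^{P_n,\lambda}$ and the deleted paths are
$\theta_{-i}^\lambda=\theta^{P_{-i},\lambda}$. For $p=(t,\lambda)\in\cH$, set
\[
 \Risk_S(p)=P_0\ell^{\rm ev}_{\lambda,Z}(\theta_t^\lambda),\quad
 \Risk_S^-(p)=\frac1n\sum_{i=1}^n
   P_0\ell^{\rm ev}_{\lambda,Z}(\theta_{-i,t}^\lambda),\quad
 \Score_n^{\LOO}(p)=\frac1n\sum_{i=1}^n
   \ell^{\rm ev}_{\lambda,Z_i}(\theta_{-i,t}^\lambda).
\]
The curve to be estimated is $\Risk_S$.

\subsection{Related work}

The setting, the hypotheses and the recovery theorem are due to Song
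\cite{song}. That paper also has output-space and two-layer network results,
which do not enter the recovery theorem and are not revisited here. The
discrete-time predecessor of Flow-ALO is the iterative approximate
cross-validation of Luo, Ren and Barber \cite{lrb}, who obtain an $O(n^{-2})$
error for gradient descent when the Hessians are positive definite along the
iterates.

Bounding the error of an approximate ODE solution by its residual, under a
one-sided Lipschitz condition, is a classical method of numerical analysis; see
Hairer, N{\o}rsett and Wanner \cite[Section~I.10]{hnw}. Lemma~\ref{lem:barrier}
is a localized Gr\"onwall inequality of this kind. The cancellation in
Lemma~\ref{lem:jack} is that of Quenouille's jackknife \cite{quenouille}.

Song's concentration argument, like that of Bousquet and Elisseeff \cite{be},
applies McDiarmid's inequality \cite{mcdiarmid}. We use the same count of
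coordinate oscillations, but insert it into a differential inequality for the
moment generating function, an idea taken from Chatterjee
\cite[Theorem~1.5]{chatterjee}. Applying his theorem with worst-case
oscillations gives half the exponent of Lemma~\ref{lem:cov}, which would not
recover Song's explicit constant. We gain the factor two by exponential
tilting, as in the usual proof of Hoeffding's lemma \cite[Lemma~2.2]{blm},
together with Gr\"uss's covariance bound \cite{gruss}. Square-root dependence on
stability in a high-probability bound is due to Feldman and Vondr\'ak
\cite{fv}, who obtained it with larger constants through differential privacy.
Sharper rates were proved by Bousquet, Klochkov and Zhivotovskiy \cite{bkz} and
by Nguyen-Cung and Nguyen \cite{nn}. Our chaining step is the standard tree
version \cite[Section~2.2]{vw} of Dudley's argument \cite{dudley}.

None of these results is invoked in the proofs. Beyond calculus and elementary
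probability, we use only two basic facts about ODEs
\cite[Chapters~II and~IV]{hartman}. A linear equation with continuous
coefficients has a unique solution on the whole interval. A $C^1$ vector field
on an open set has unique maximal solutions, and these cannot end in finite
time while staying in a compact subset.

\section{Deletion responses and the Flow-ALO score}

Along the full path, define
\[
 c_{i,t}^\lambda=\nabla\ell^{\rm tr}_{\lambda,Z_i}(\theta_t^\lambda)
   -\nabla F_{P_n,\lambda}(\theta_t^\lambda),
 \qquad
 H_{i,t}^\lambda=\nabla^2F_{P_{-i},\lambda}(\theta_t^\lambda).
\]
With $h_i=P_n-\delta_{Z_i}$ we have $P_{-i}=P_n+\eps h_i$, and therefore
\begin{equation}\label{eq:forcing}
 \nabla F_{P_n,\lambda}(\theta_t^\lambda)
 -\nabla F_{P_{-i},\lambda}(\theta_t^\lambda)=\eps c_{i,t}^\lambda.
\end{equation}
Flow-ALO approximates the displacement
$\Delta_{i,t}^\lambda=\theta_{-i,t}^\lambda-\theta_t^\lambda$ by the solution of
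\begin{equation}\label{eq:response}
 \dot d_{i,t}^\lambda=-H_{i,t}^\lambda d_{i,t}^\lambda+\eps c_{i,t}^\lambda,
 \qquad d_{i,0}^\lambda=0,
\end{equation}
and reports the score
\[
 \widetilde\Score_n(t,\lambda)=\frac1n\sum_{i=1}^n
 \ell^{\rm ev}_{\lambda,Z_i}(\theta_t^\lambda+d_{i,t}^\lambda).
\]

\section{Deterministic approximation}

The sample is fixed in this section. For $\kappa,t\geq0$, let
\[
 \phi_\kappa(t)=\int_0^te^{\kappa s}\dd s,\qquad
 \mathcal J_\kappa(t)=\int_0^te^{\kappa(t-s)}\phi_\kappa(s)^2\dd s.
\]
Both are nondecreasing in $t$ and in $\kappa$. They are the gains of
\cite{song}: $\mathcal J_0(t)=t^3/3$, and
$\mathcal J_\kappa(t)=(e^{2\kappa t}-1-2\kappa te^{\kappa t})/\kappa^3$ for
$\kappa>0$.

\begin{assumption}[Tube regularity]\label{ass:tube}
Every full path exists on $[0,T]$. There are $r_{\rm tube}>0$ and finite
$\kappa,L_3,M,G_{\rm out}\geq0$, with $\eps M\phi_\kappa(T)<r_{\rm tube}$, such
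that the following holds for all $i\leq n$, $\lambda\in\Lambda$ and
$t\in[0,T]$. We have $\|c_{i,t}^\lambda\|\leq M$, and on the open ball of radius
$r_{\rm tube}$ about $\theta_t^\lambda$:
\begin{enumerate}
\item[(i)] $F_{P_{-i},\lambda}$ is $C^2$, and its Hessian is
$\succeq-\kappa I$ and $L_3$-Lipschitz in operator norm;
\item[(ii)] $\|\nabla\ell^{\rm ev}_{\lambda,Z_i}\|\leq G_{\rm out}$.
\end{enumerate}
\end{assumption}

For fixed $\lambda$, the union of these balls over $t$ is called the tube.

\begin{lemma}[Barrier lemma]\label{lem:barrier}
Let $\kappa\geq0$ and $0<R\leq\infty$. On an interval $[0,T']$, let $b\geq0$ be
continuous and suppose that $m_t:=\int_0^te^{\kappa(t-s)}b_s\dd s<R$ throughout.
If a $C^1$ path $u$ in $\Theta$ satisfies $u_0=0$ and
\begin{equation}\label{eq:energy}
 \langle u_t,\dot u_t\rangle\leq\kappa\|u_t\|^2+b_t\|u_t\|
 \qquad\text{whenever }\|u_t\|<R,
\end{equation}
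then $\|u_t\|\leq m_t$ on $[0,T']$.
\end{lemma}

\begin{proposition}[Response error]\label{prop:response}
Under Assumption~\ref{ass:tube}, the deleted paths and the responses exist on
$[0,T]$, and
\[
 \sup_{\cH}|\widetilde\Score_n-\Score_n^{\LOO}|
 \leq\tfrac12G_{\rm out}L_3M^2\eps^2\mathcal J_\kappa(T).
\]
\end{proposition}

Both statements are proved in Section~\ref{app:det}.

\section{Estimating the population-risk curve}

\subsection{Second-order comparison of the two risks}

For $p=(t,\lambda)\in\cH$ and $0\leq\alpha\leq\eps$, let
$\psi_{i,p}(\alpha)
=P_0\ell^{\rm ev}_{\lambda,Z}(\theta_t^{P_n+\alpha h_i,\lambda})$.
Write $\|h\|_{\rm TV}=|h|(\mathsf Z)$.

\begin{assumption}[Chord regularity]\label{ass:chord}
There is a finite $C_{PP}\geq0$ such that, for every $p\in\cH$, the functions
$\psi_{i,p}$ are defined and $C^2$ on $[0,\eps]$, with
$\sum_i\psi_{i,p}'(0)=0$ and $|\psi_{i,p}''|\leq C_{PP}\|h_i\|_{\rm TV}^2$.
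\end{assumption}

\begin{lemma}[Jackknife cancellation]\label{lem:jack}
Under Assumption~\ref{ass:chord},
$\sup_{\cH}|\Risk_S^--\Risk_S|\leq2C_{PP}\eps^2$.
\end{lemma}

The proof, which is Song's, is included in Section~\ref{app:stat}.

\subsection{Concentration of exact LOO}

Call $g:\mathsf Z^{n-1}\times\mathsf Z\to\R$ \emph{$\beta$-stable} if
$|g(\mathsf s,z)-g(\mathsf s',z)|\leq\beta$ for all $z$ and all samples
$\mathsf s,\mathsf s'$ that differ in at most one coordinate. When the
integrals exist, put
\[
 W(g)=\frac1n\sum_{i=1}^n\bigl\{g(S_{-i},Z_i)-P_0\,g(S_{-i},\cdot)\bigr\}.
\]
The functional $W$ is linear, and $|W(g)|\leq2\|g\|_\infty$.

\begin{lemma}[Covariance lemma]\label{lem:cov}
Let $g$ be measurable and $\beta$-stable, with values in an interval of finite
length $b$. Put $\gamma=\{b+2(n-1)\beta\}/n$. Then, for $\eta\in(0,1)$,
\[
 \Pp\Bigl\{|W(g)|>\sqrt{\tfrac12b\gamma\log(2/\eta)}\Bigr\}\leq\eta.
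\]
\end{lemma}

For $p=(t,\lambda)$, let
$g_p(\mathsf s,z)=\ell^{\rm ev}_{\lambda,z}(\theta_t^{P_{\mathsf s},\lambda})$,
where $P_{\mathsf s}$ is the empirical law of $\mathsf s\in\mathsf Z^{n-1}$. Then
\[
 W(g_p)=\Score_n^{\LOO}(p)-\Risk_S^-(p).
\]
An $r$-net is a subset of $\cH$ that has a point at distance at most $r$ from
each point of $\cH$. Let $\cN(r)$ be the least size of an $r$-net, let $D$ be
the diameter of $\cH$, and let $\mathfrak E=\int_0^D\sqrt{\log\cN(r)}\dd r$.

\begin{assumption}[Stability]\label{ass:stab}
Each $g_p$ is everywhere defined and measurable, and one of the following holds
with finite nonnegative deterministic constants.

\smallskip\noindent
\emph{Absolute route.} Each $g_p$ is $\beta$-stable and takes values in an
interval of length $B$. For some fixed $r>0$,
$\|g_p-g_q\|_\infty\leq\omega(r)$ whenever $\rho(p,q)\leq r$. In this case set
$C_S=0$, $c_n^-=\{B+2(n-1)\beta\}/n$ and
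\begin{equation}\label{eq:abs}
 s_n(\delta)=2\omega(r)+\sqrt{\frac{Bc_n^-}2\log\frac{2\cN(r)}\delta}.
\end{equation}

\noindent
\emph{Chained route.} For all $p,q\in\cH$, the difference $g_p-g_q$ is
$\beta^{\rm mix}\rho(p,q)$-stable and
$\|g_p-g_q\|_\infty\leq L^{\rm hyp}\rho(p,q)$. Moreover $\mathfrak E<\infty$,
and a deterministic anchor $p_0\in\cH$ has
$P_0|g_{p_0}(S_{-i},\cdot)|<\infty$ almost surely for each $i$. In this case
set $C_S=W(g_{p_0})$, $a_n=L^{\rm hyp}+(n-1)\beta^{\rm mix}$ and
\begin{equation}\label{eq:ch}
 s_n(\delta)=\sqrt{\frac{32L^{\rm hyp}a_n}n}\,
 \Bigl\{\mathfrak E+D\sqrt{\log(4/\delta)}\Bigr\}.
\end{equation}
\end{assumption}

\begin{proposition}[Uniform concentration]\label{prop:conc}
Under Assumption~\ref{ass:stab}, for each $\delta\in(0,1)$ there is a measurable
event of probability at least $1-\delta$ on which
$\sup_{\cH}|\Score_n^{\LOO}-\Risk_S^--C_S|\leq s_n(\delta)$.
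\end{proposition}

Lemma~\ref{lem:cov} and Proposition~\ref{prop:conc} are proved in
Section~\ref{app:stat}. When the training loss is zero, the chained route
reduces to Dudley's bound for an empirical process with a Lipschitz index. That
bound is thus part of the theorem's content, and we prove it in full.

\subsection{Risk-curve recovery and selection}

\begin{theorem}[Risk-curve recovery]\label{thm:main}
Let Assumption~\ref{ass:stab} hold. Suppose that Assumptions~\ref{ass:tube}
and~\ref{ass:chord} hold on a measurable event of probability at least
$1-\tau$, where $\tau\in[0,1)$. Their constants may depend on the sample, but on
that event let $M,L_3,\kappa,G_{\rm out},C_{PP}$ be bounded by deterministic
numbers $\overline M,\overline L_3,\overline\kappa,\overline G_{\rm out},
\overline C_{PP}$. Then, for each $\delta\in(0,1-\tau)$, there is a measurable
event of probability at least $1-\delta-\tau$ on which
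\begin{equation}\label{eq:main}
 \sup_{\cH}|\widetilde\Score_n-\Risk_S-C_S|
 \leq\mathfrak r_n(\delta):=
 \frac{\overline G_{\rm out}\overline L_3\overline M^2}{2(n-1)^2}
 \mathcal J_{\overline\kappa}(T)
 +s_n(\delta)+\frac{2\overline C_{PP}}{(n-1)^2}.
\end{equation}
\end{theorem}

This implies \cite[Theorem~7.6]{song}. The hypotheses there are the present
ones, together with joint measurability in $p$ and a monotone modulus $\omega$
tending to zero, neither of which we need. The conclusion there is
\eqref{eq:main} with $s_n(\delta)$ replaced, according to the route, by
\[
 2\omega(r)+c_n^-\sqrt{\frac n2\log\frac{2\cN(r)}\delta}
 \qquad\text{or}\qquad
 \frac{C_{\rm ch}a_n}{\sqrt n}
 \Bigl\{\mathfrak E+D\sqrt{\log(4/\delta)}\Bigr\},
\]
where $C_{\rm ch}$ is an unspecified universal constant. Since $B\leq nc_n^-$
and $L^{\rm hyp}\leq a_n$, these dominate \eqref{eq:abs} and \eqref{eq:ch} with
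$C_{\rm ch}=4\sqrt2$.

The gain matters for nonconvex flows. Suppose that $B$ is fixed and that $\beta$
has order $e^{\kappa T}/n$, as in the stability bound of
\cite[Proposition~S.C.3]{song}. The coefficient of the square-root logarithm in
\eqref{eq:abs} then has order $e^{\kappa T/2}/\sqrt n$ instead of
$e^{\kappa T}/\sqrt n$.

Song's Corollary~7.7 follows with the new radius.

\begin{corollary}[Centering and selection]\label{cor:select}
On the event of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] In the chained route with $p_0=(0,\lambda_0)$, the shift is
$C_S=\widetilde\Score_n(p_0)-\Risk_S(p_0)$.
\item[(ii)] In either route, if $\widehat p\in\cH$ satisfies
$\widetilde\Score_n(\widehat p)\leq\inf_{\cH}\widetilde\Score_n+\zeta$, then
$\Risk_S(\widehat p)\leq\inf_{\cH}\Risk_S+2\mathfrak r_n(\delta)+\zeta$.
\end{enumerate}
\end{corollary}

The theorem and the corollary are proved at the end of Section~\ref{app:stat}.

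\appendix
\renewcommand{\thesection}{S.\Alph{section}}
\numberwithin{equation}{section}

\section{Proofs for the deterministic approximation}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
The function $f(t)=e^{-\kappa t}(\|u_t\|-m_t)$ is continuous and $f(0)=0$.
Suppose it is positive at some time, and let $s$ be its last zero before that
time. Since $\|u_s\|=m_s<R$, we have $0\leq m_t<\|u_t\|<R$ on some interval
$(s,s']$. There $\|u_t\|$ is differentiable, with derivative at most
$\kappa\|u_t\|+b_t$ by \eqref{eq:energy}, while $\dot m_t=\kappa m_t+b_t$. Hence
$f'\leq0$ on $(s,s')$, which contradicts $f(s)=0<f(s')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
Fix $i$ and $\lambda$ and drop them from the notation. Put
$F=F_{P_{-i},\lambda}$ and $V_t(v)=\nabla F(\theta_t+v)-\nabla F(\theta_t)$. For
$\|v\|,\|w\|<r_{\rm tube}$, integrating the Hessian along a segment gives
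\begin{equation}\label{eq:V}
 \langle v-w,V_t(v)-V_t(w)\rangle\geq-\kappa\|v-w\|^2,
 \qquad
 \|V_t(v)-H_tv\|\leq\tfrac12L_3\|v\|^2.
\end{equation}
By \eqref{eq:forcing} and \eqref{eq:response},
\[
 \dot\Delta_t=-V_t(\Delta_t)+\eps c_t,\qquad
 \dot d_t=-H_td_t+\eps c_t,\qquad \Delta_0=d_0=0.
\]
The full objective is the average of the deleted ones, so it is $C^2$ on the
tube. Thus $c_t$ and $H_t$ are continuous, and $d$ exists on $[0,T]$.

Both $d$ and $\Delta$ satisfy \eqref{eq:energy} with $b=\eps M$ and
$R=r_{\rm tube}$: use $H_t\succeq-\kappa I$ for $d$, and \eqref{eq:V} with $w=0$
for $\Delta$. Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:size}
 \|d_t\|,\ \|\Delta_t\|\leq\eps M\phi_\kappa(t)
 \leq\eps M\phi_\kappa(T)<r_{\rm tube}
\end{equation}
for as long as the deleted path exists. That path therefore stays in a compact
subset of the tube, and so exists on $[0,T]$.

The difference $e=\Delta-d$ solves
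\[
 \dot e_t=-\{V_t(\Delta_t)-V_t(d_t)\}-\{V_t(d_t)-H_td_t\}.
\]
By \eqref{eq:V} and \eqref{eq:size}, it satisfies \eqref{eq:energy} with
$b_t=\frac12L_3\|d_t\|^2$ and $R=\infty$. Hence
\[
 \|\Delta_t-d_t\|\leq\frac{L_3}2\int_0^te^{\kappa(t-s)}\|d_s\|^2\dd s
 \leq\tfrac12L_3M^2\eps^2\mathcal J_\kappa(T).
\]
By \eqref{eq:size}, the points $\theta_t+\Delta_t$ and $\theta_t+d_t$ lie in a
ball on which $\ell^{\rm ev}_{\lambda,Z_i}$ is $G_{\rm out}$-Lipschitz.
Averaging over $i$ finishes the proof.
\end{proof}

\section{Proofs for risk-curve recovery and selection}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:jack}]
The average $\Psi=n^{-1}\sum_i\psi_{i,p}$ has $\Psi(0)=\Risk_S(p)$,
$\Psi(\eps)=\Risk_S^-(p)$ and $\Psi'(0)=0$. Also $|\Psi''|\leq4C_{PP}$, because
$\|h_i\|_{\rm TV}\leq2$. Apply Taylor's formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Write $W=W(g)=n^{-1}\sum_iY_i$, where $Y_i=g(S_{-i},Z_i)-P_0\,g(S_{-i},\cdot)$.
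We may assume $b>0$, since otherwise $W=0$. All variables are bounded, so we may
differentiate under expectations.

Fix $S_{-i}$ and let $\E_i$ denote integration over $Z_i$. As $Z_i$ varies,
$Y_i$ changes by at most $b$ and each other $Y_j$ by at most $2\beta$. Thus $W$
changes by at most $\gamma$. Consider
\[
 \mu_i(\xi)=\frac{\E_i[Y_ie^{\xi W}]}{\E_i[e^{\xi W}]},\qquad\xi\geq0.
\]
Then $\mu_i(0)=\E_iY_i=0$, and $\mu_i'(\xi)$ is the covariance of $Y_i$ and $W$
when $Z_i$ has law proportional to $e^{\xi W}\dd P_0$. Under any law, a standard
deviation is at most half the length of the range. Cauchy--Schwarz therefore
gives $\mu_i'\leq b\gamma/4$, so that
$\E_i[Y_ie^{\xi W}]\leq\frac14b\gamma\xi\,\E_i[e^{\xi W}]$. Taking expectations
and averaging over $i$,
\[
 \frac{\mathrm d}{\mathrm d\xi}\E e^{\xi W}
 =\frac1n\sum_{i=1}^n\E[Y_ie^{\xi W}]
 \leq\frac{b\gamma\xi}4\,\E e^{\xi W}.
\]
Hence $\E e^{\xi W}\leq e^{b\gamma\xi^2/8}$. For $y>0$, Markov's inequality with
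$\xi=4y/(b\gamma)$ gives $\Pp(W>y)\leq e^{-2y^2/(b\gamma)}$. Add the same bound
for $-g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
\emph{Absolute route.} Take an $r$-net of size $\cN(r)$. Apply
Lemma~\ref{lem:cov} to $g_q$ at each net point $q$, with $b=B$ and
$\eta=\delta/\cN(r)$. All these bounds hold together with probability at least
$1-\delta$. Each $p\in\cH$ has a net point $q$ with
$|W(g_p)-W(g_q)|\leq2\omega(r)$, which gives \eqref{eq:abs}.

\smallskip
\emph{Chained route.} Put $X_p=W(g_p-g_{p_0})$. Off the measurable null set
where an anchor integral is infinite, $X_p=W(g_p)-C_S$. Since $X_{p_0}=0$, we
may assume $D>0$. If $\rho(p,q)\leq r$, then Lemma~\ref{lem:cov} applies to
$g_p-g_q$ with $b=2L^{\rm hyp}r$ and $\gamma=2a_nr/n$. With
$\sigma=\sqrt{2L^{\rm hyp}a_n/n}$, it reads
\begin{equation}\label{eq:incr}
 \Pp\bigl\{|X_p-X_q|>\sigma r\sqrt{\log(2/\eta)}\bigr\}\leq\eta.
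\end{equation}

Let $r_k=2^{-k}D$ and $\cT_0=\{p_0\}$. For $k\geq1$, take an $r_k$-net $\cT_k$
of size $N_k=\cN(r_k)$, and link each of its points to a parent in $\cT_{k-1}$
at distance at most $2r_k$. Apply \eqref{eq:incr} to each of these $N_k$ links
with $\eta=2^{-k}\delta/N_k$, for which
$\log(2/\eta)\leq\log N_k+k^2\log(4/\delta)$. The failure probabilities of all
links sum to at most $\delta$. If no link fails, then following parents from any
net point $q$ back to $p_0$ gives
\[
 |X_q|\leq2\sigma\sum_{k\geq1}r_k
 \Bigl\{\sqrt{\log N_k}+k\sqrt{\log(4/\delta)}\Bigr\}
 \leq4\sigma\Bigl\{\mathfrak E+D\sqrt{\log(4/\delta)}\Bigr\}=s_n(\delta).
\]
Here we used $r_k\sqrt{\log N_k}\leq2\int_{r_{k+1}}^{r_k}\sqrt{\log\cN(r)}\dd r$
and $\sum_kkr_k=2D$. The net points are dense and
$|X_p-X_q|\leq2L^{\rm hyp}\rho(p,q)$, so the bound holds on all of $\cH$.

\smallskip
In both routes the event is defined by countably many measurable conditions.
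\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Intersect the regularity event with the event of Proposition~\ref{prop:conc}.
The intersection has probability at least $1-\delta-\tau$. On it, write
\[
 \widetilde\Score_n-\Risk_S-C_S
 =(\widetilde\Score_n-\Score_n^{\LOO})
 +(\Score_n^{\LOO}-\Risk_S^--C_S)+(\Risk_S^--\Risk_S).
\]
Proposition~\ref{prop:response}, Proposition~\ref{prop:conc} and
Lemma~\ref{lem:jack} bound the three terms. The bounds are nondecreasing in
$M,L_3,\kappa,G_{\rm out}$ and $C_{PP}$, so \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
At time zero all paths equal $\theta_0$ and all responses vanish. Thus
$\Score_n^{\LOO}(p_0)=\widetilde\Score_n(p_0)$ and
$\Risk_S^-(p_0)=\Risk_S(p_0)$, which is (i). For (ii), apply \eqref{eq:main} at
$\widehat p$ and at an arbitrary $p\in\cH$ to get
\[
 \Risk_S(\widehat p)-\Risk_S(p)
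 \leq\widetilde\Score_n(\widehat p)-\widetilde\Score_n(p)+2\mathfrak r_n(\delta)
 \leq\zeta+2\mathfrak r_n(\delta).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{J. Mach. Learn. Res.} \textbf{2} (2002), 499--526.

\bibitem{bkz} O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for
uniformly stable algorithms. In \emph{Conference on Learning Theory}, 2020.
arXiv:1910.07833.

\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration
inequalities. \emph{Probab. Theory Related Fields} \textbf{138} (2007),
305--321. arXiv:math/0604352.

\bibitem{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and
continuity of Gaussian processes. \emph{J. Funct. Anal.} \textbf{1} (1967),
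290--330.

\bibitem{fv} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly
stable algorithms. In \emph{Advances in Neural Information Processing Systems},
2018. arXiv:1812.09859.

\bibitem{gruss} G.~Gr\"uss. \"Uber das Maximum des absoluten Betrages von
$\frac1{b-a}\int_a^bf(x)g(x)\,dx
-\frac1{(b-a)^2}\int_a^bf(x)\,dx\int_a^bg(x)\,dx$.
\emph{Math. Z.} \textbf{39} (1935), 215--226.

\bibitem{hnw} E.~Hairer, S.~P. N{\o}rsett and G.~Wanner.
\emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed.
Springer, 1993.

\bibitem{hartman} P.~Hartman. \emph{Ordinary Differential Equations}, 2nd ed.
SIAM, 2002.

\bibitem{lrb} Y.~Luo, Z.~Ren and R.~F. Barber. Iterative approximate
cross-validation. In \emph{International Conference on Machine Learning}, 2023.
arXiv:2303.02732.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press,
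1989.

\bibitem{nn} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and
generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem{quenouille} M.~H. Quenouille. Notes on bias in estimation.
\emph{Biometrika} \textbf{43} (1956), 353--360.

\bibitem{song} M.~Song. Estimating population-risk curves along nonconvex
gradient flows from the training sample. arXiv preprint, August 2026.

\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
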